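\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\DG}{\mathrm{DG}}

\title{Short Proofs for Streaming and Distributed\\ Regularized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kazemi, Minaee, Feldman and Karbasi gave a one-pass streaming algorithm for maximizing a monotone submodular function minus a modular cost under a cardinality constraint. We prove their guarantee, for the same algorithm and all values of its parameters, from one short lemma: a run that falls short of its target certifies an upper bound for every feasible set. The proof has no case analysis and no computation with radicals. The same lemma removes the need to guess a threshold, using $O(k/\eps)$ memory. We also give a self-contained proof of their distributed guarantee, in which a counting argument replaces the Lov\'asz extension.
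\end{abstract}

\section{Introduction}\label{sec:intro}

A good summary of a data set should be representative, small and cheap. Regularized submodular maximization models these three demands together. Let $\cN$ be a finite ground set, and for a set function $g$ write $g(u\mid S)=g(S\cup\{u\})-g(S)$. The function $g$ is \emph{monotone} if these marginal gains are non-negative, and \emph{submodular} if $g(u\mid A)\ge g(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. Adding the elements of $T$ to $S$ one at a time shows that a function with both properties obeys
\begin{equation}\label{eq:sub}
g(T)\le g(S)+\sum_{u\in T\setminus S}g(u\mid S)\qquad\text{for all }S,T\subseteq\cN .
\end{equation}
Throughout, $g$ is non-negative, monotone and submodular, and $\ell(S)=\sum_{u\in S}\ell(u)$ with every $\ell(u)\ge0$. Given an integer $k\ge1$, we call a set \emph{feasible} if it has at most $k$ elements. The problem is
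\begin{equation}\label{eq:problem}
\max_{S\subseteq\cN,\ |S|\le k} f(S),\qquad\text{where } f=g-\ell ,
\end{equation}
and $\OPT$ denotes an optimal solution. Since $f$ can be negative, guarantees for this problem put separate coefficients on $g$ and $\ell$.

\paragraph{Our Results.}
Section~\ref{sec:streaming} gives a short proof of the main theorem of Kazemi et al.~\cite{KMFK}.

\begin{theorem}[{\cite[Theorem~1]{KMFK}}]\label{thm:stream}
Let $\eps,r>0$ and $h(r)=\frac{2r+1-\sqrt{4r^2+1}}{2}$. The output $S$ of \textsc{Threshold-Streaming} (Algorithm~\ref{alg:stream}) is feasible and satisfies
\[
g(S)-\ell(S)\ \ge\ \max_{T\subseteq\cN,\ |T|\le k}\bigl[(h(r)-\eps)\cdot g(T)-r\cdot\ell(T)\bigr].
\]
\end{theorem}

Taking $r=1$ and $T=\OPT$ gives the following special case, in which $\phi$ is the golden ratio.

\begin{corollary}[{\cite[Corollary~2]{KMFK}}]
For $r=1$, the output satisfies $f(S)\ge(\phi^{-2}-\eps)\cdot g(\OPT)-\ell(\OPT)$.
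\end{corollary}

The original proof has one lemma for $|S|=k$ and another for $|S|<k$. The second takes a weighted combination of two inequalities and evaluates its coefficients through two identities in radicals. We ask instead what happens if the run with threshold $\tau$ ends with $f(S)<k\tau$. This one assumption bounds the size, the cost and the value of $S$ at once, and the constant $1/h(r)$ then appears as a sum of three terms.

The resulting lemma holds for every threshold, with no assumed relation to an optimal set. This also simplifies the removal of the guess made in the first line of Algorithm~\ref{alg:stream}. We do not have to locate the optimum in advance: it suffices to apply the lemma to a run whose target $k\tau$ lies just above the best value found. Appendix~\ref{sec:tau} carries this out. For $\eps\le1$ it stores $O(k/\eps)$ elements, compared with $O(k\eps^{-1}(\log k+\log r^{-1}))$ in~\cite{KMFK}.

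Section~\ref{sec:distributed}, which can be read independently, treats the other principal result of~\cite{KMFK}.

\begin{theorem}[{\cite[Theorem~3]{KMFK}}]\label{thm:dist}
Let $\eps\in(0,1]$. After $\lceil1/\eps\rceil$ rounds, \textsc{Distorted-Distributed-Greedy} (Algorithm~\ref{alg:dist}) outputs a feasible set $D$ with
\[
\bE[g(D)-\ell(D)]\ \ge\ (1-\eps)\bigl[(1-e^{-1})\cdot g(\OPT)-\ell(\OPT)\bigr].
\]
\end{theorem}

The original proof combines two families of bounds on Lov\'asz extensions by convexity. It also relies on a consistency lemma whose proof is omitted, and on the guarantee of \textsc{Distorted-Greedy}~\cite{HFWK}. Our proof observes that a fixed machine misses any given element in at most one round in expectation, and then looks at a random round. None of the proofs below uses an outside result.

\section{Related Work}\label{sec:related}

Guarantees for the sum of a monotone submodular function and a modular function go back to Sviridenko, Vondr\'ak and Ward~\cite{SVW}. Feldman~\cite{Feldman} introduced a time-varying objective for this problem. Harshaw et al.~\cite{HFWK} turned it into \textsc{Distorted-Greedy}, and the potential argument in Lemma~\ref{lem:greedy} is theirs.

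The threshold method in streams, with its split into full and non-full solutions and its geometric grid of guesses, comes from Badanidiyuru et al.~\cite{BMKK}. Kazemi et al.~\cite{KMFK} applied it to Problem~\eqref{eq:problem} by scaling up the cost. Nikolakaki, Ene and Terzi~\cite{NET} independently obtained the case $r=1$ with the same rule and $O(k\log k/\eps)$ memory. Tan~\cite{Tan} extended the approach to the integer lattice, again by balancing two lower bounds. Our proof uses the same two basic estimates as~\cite{KMFK}, one for accepted elements and one for rejected elements. The simplification lies in how they are put together. Reading a failed run as a certificate is in the spirit of the dual approximation of Hochbaum and Shmoys~\cite{HS}. Pruning thresholds by the best value seen, and the geometric series that bounds the memory, are from \textsc{Sieve-Streaming++}~\cite{KMZLK}.

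The distributed algorithm of~\cite{KMFK} builds on the random partitions and the growing pool of Barbosa et al.~\cite{BENW15,BENW16}. Those papers also consider the optimal elements that a machine would reject if it received them. The probability identity in Lemma~\ref{lem:miss} is the one behind~\cite[Lemma~10]{KMFK}. The linear lower bound that we use in place of the Lov\'asz extension is the greedy vector of Edmonds~\cite{Edmonds}, and its non-negativity at an optimum is the observation in~\cite[Lemma~3.1]{BENW16}.

\section{Streaming Algorithm}\label{sec:streaming}

Fix $\eps,r>0$, and put
\[
h=h(r),\qquad \alpha=\frac{2r+1+\sqrt{4r^2+1}}{2},\qquad W(T)=h\cdot g(T)-r\cdot\ell(T).
\]
Let $T^*$ attain the maximum in Theorem~\ref{thm:stream}, so that this maximum equals $W(T^*)-\eps g(T^*)$. Algorithm~\ref{alg:stream} is the algorithm of~\cite{KMFK} in this notation. As in that paper, its first line is performed by an oracle, which we remove in Appendix~\ref{sec:tau}.

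\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Threshold-Streaming}~\cite{KMFK}}\label{alg:stream}
Guess $\tau\ge0$ with $k\tau\le W(T^*)\le(1+\eps)k\tau$.\;
$S\gets\varnothing$.\;
\For{each arriving element $u$}{
  \lIf{$|S|<k$ and $g(u\mid S)-\alpha\ell(u)\ge\tau$}{$S\gets S\cup\{u\}$.}
}
\Return whichever of $S$ and $\varnothing$ has the larger value of $f$.\;
\end{algorithm}

\subsection{What Is Needed About the Constants?}

The numbers $h$ and $\alpha$ are the roots of $x^2-(2r+1)x+r$. This polynomial is positive at $0$ and negative at $1$, so $0<h<1<\alpha$. The roots have product $\alpha h=r$ and sum $\alpha+h=2\alpha h+1$. These two relations give, respectively,
\begin{equation}\label{eq:constants}
\frac{W(T)}{h}=g(T)-\alpha\ell(T)\qquad\text{and}\qquad \frac1h=2+\frac1{\alpha-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stream}}

\begin{lemma}\label{lem:target}
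Let $S$ be the set built by the loop of Algorithm~\ref{alg:stream} with an arbitrary threshold $\tau\ge0$. If $f(S)<k\tau$, then $W(T)<k\tau$ for every feasible set $T$.
\end{lemma}

\begin{proof}
Accepting $u$ raises $f$ by at least $\tau+(\alpha-1)\ell(u)$, and $f(\varnothing)\ge0$. Hence
\begin{equation}\label{eq:accepted}
\tau|S|+(\alpha-1)\ell(S)\le f(S).
\end{equation}
Both terms on the left are non-negative, so $f(S)<k\tau$ forces $|S|<k$ and $\ell(S)<k\tau/(\alpha-1)$. Since $S$ never filled up, every $u\notin S$ failed the threshold test, and by submodularity $g(u\mid S)<\tau+\alpha\ell(u)$. Now \eqref{eq:sub} and \eqref{eq:constants} yield
\[
\frac{W(T)}h=g(T)-\alpha\ell(T)\ \le\ g(S)+k\tau\ =\ f(S)+\ell(S)+k\tau\ <\ k\tau+\frac{k\tau}{\alpha-1}+k\tau=\frac{k\tau}h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
The output is feasible by construction. The guess satisfies $k\tau\le W(T^*)\le g(T^*)$, so Lemma~\ref{lem:target} rules out $f(S)<k\tau$. Therefore
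\[
f(S)\ \ge\ k\tau\ \ge\ W(T^*)-\eps k\tau\ \ge\ W(T^*)-\eps g(T^*).\qedhere
\]
\end{proof}

\section{Distributed Algorithm}\label{sec:distributed}

We first recall \textsc{Distorted-Greedy}~\cite{HFWK}. Let $a_j=(1-1/k)^{k-j}$ for $0\le j\le k$, with $0^0=1$. On input $A\subseteq\cN$, the procedure builds sets $\varnothing=P_0\subseteq P_1\subseteq\dots\subseteq P_k$. In step $j$, the \emph{score} of an element $u\in\cN$ is $a_j\, g(u\mid P_{j-1})-\ell(u)$. An element of $A$ with the highest score is added if that score is positive, and otherwise $P_j=P_{j-1}$. We adopt the usual convention that ties are broken by a fixed order on $\cN$. The output $P_k$ is denoted by $\DG(A)$. Algorithm~\ref{alg:dist} runs this procedure on $m$ machines that share a pool of previously selected elements.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Distorted-Distributed-Greedy}~\cite{KMFK}}\label{alg:dist}
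$R\gets\lceil1/\eps\rceil$ and $C_0\gets\varnothing$.\;
\For{$t=1$ \KwTo $R$}{
  Send each element to an independent, uniformly random machine. Let $\cN_{t,i}$ be the set sent to machine $i$.\;
  Each machine $i$ computes $S_{t,i}\gets\DG(\cN_{t,i}\cup C_{t-1})$.\;
  $C_t\gets C_{t-1}\cup S_{t,1}\cup\dots\cup S_{t,m}$.\;
}
\Return a set $D$ with the largest value of $f$ among $S_{R,1}$ and all $S_{t,i}$ with $t<R$.\;
\end{algorithm}

Write $\Phi=(1-e^{-1})g-\ell$. We say that an input $A$ \emph{misses} an element $u$ if $u\in\DG(A\cup\{u\})\setminus A$. In words, $u$ is absent but would have been selected. The first lemma shows that only missed elements can harm the procedure.

\begin{lemma}\label{lem:greedy}
If $X$ is feasible and $A$ misses no element of $X$, then $f(\DG(A))\ge\Phi(X)$.
\end{lemma}

\begin{proof}
In the run on $A$, let $d_j$ be the score of the element added in step $j$, or $0$ if none is added. Every $u\in X$ has score at most $d_j$ in step $j$. This is clear for $u\in A$. For $u\notin A$, the run on $A\cup\{u\}$ never adds $u$, so it builds the same sets $P_j$, and a score above $d_j$ would have made it add $u$. Summing over $X$ and using \eqref{eq:sub}, we get
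\[
kd_j\ge a_j\bigl(g(X)-g(P_{j-1})\bigr)-\ell(X).
\]
Let $\Psi_j=a_jg(P_j)-\ell(P_j)$. Since $a_j-a_{j-1}=a_j/k$,
\[
\Psi_j-\Psi_{j-1}=d_j+(a_j-a_{j-1})\,g(P_{j-1})\ \ge\ (a_j-a_{j-1})\,g(X)-\ell(X)/k .
\]
Summing over $j$ proves the lemma, because $\Psi_0\ge0$, $\Psi_k=f(P_k)$ and $a_k-a_0\ge1-e^{-1}$.
\end{proof}

Let $A_t=\cN_{t,1}\cup C_{t-1}$ be the input of machine $1$ in round $t$. The second lemma shows that misses are rare, because an element enters the pool at most once.

\begin{lemma}\label{lem:miss}
For every $u\in\cN$, we have $\sum_{t=1}^R\Pr[A_t\text{ misses }u]\le1$.
\end{lemma}

\begin{proof}
Let $E_t$ be the event $u\in\DG(A_t\cup\{u\})\setminus C_{t-1}$. It occurs whenever $A_t$ misses $u$, and it is independent of where $u$ is sent in round $t$. If $u$ is sent to machine $1$, then $E_t$ occurs exactly when $u\in C_t\setminus C_{t-1}$, since no other machine sees $u$ unless it is already in the pool. By the symmetry of the machines,
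\[
\Pr[E_t]=\Pr[u\in C_t\setminus C_{t-1}\mid u\in\cN_{t,1}]=\Pr[u\in C_t\setminus C_{t-1}].
\]
The events on the right are disjoint for different values of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $O=\{o_1,\dots,o_s\}$ maximize the submodular function $\Phi$ over feasible sets, and let $w_i=\Phi(o_i\mid\{o_1,\dots,o_{i-1}\})$. Submodularity and the choice of $O$ give $w_i\ge\Phi(O)-\Phi(O\setminus\{o_i\})\ge0$. Adding the elements of a set $X\subseteq O$ in order of their indices shows that $\Phi(X)\ge\Phi(\varnothing)+\sum_{o_i\in X}w_i$, with equality for $X=O$.

Choose $t\in\{1,\dots,R\}$ uniformly and independently of the algorithm, and let $X$ consist of the elements of $O$ that $A_t$ does not miss. By Lemma~\ref{lem:miss}, each $o_i$ lies in $X$ with probability at least $1-1/R\ge1-\eps$. By Lemma~\ref{lem:greedy}, $f(D)\ge f(S_{t,1})\ge\Phi(X)$. Since $\Phi(\varnothing)\ge0$,
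\[
\bE[f(D)]\ \ge\ \Phi(\varnothing)+(1-\eps)\sum_{i=1}^s w_i\ \ge\ (1-\eps)\,\Phi(O)\ \ge\ (1-\eps)\,\Phi(\OPT).\qedhere
\]
\end{proof}

\section{Conclusion}

We have given elementary, self-contained proofs of the streaming and distributed guarantees of~\cite{KMFK}. The streaming proof also explains its constant. The three terms of $1/h=1+\frac1{\alpha-1}+1$ pay for the value of the solution, the cost of the solution, and the rejected elements. In the distributed setting, the loss of $\eps$ corresponds to one missed round out of $\lceil1/\eps\rceil$ for each element.

\appendix
\section{Removing the Guess of \texorpdfstring{$\tau$}{tau}}\label{sec:tau}

Algorithm~\ref{alg:free} runs the loop of Algorithm~\ref{alg:stream} for thresholds in $\Gamma=\{(1+\eps)^i: i\in\mathbb Z\}$. It differs from the implementation in~\cite{KMFK} in that the range of active thresholds depends only on the best set $B$ found so far, where sets are compared by $f$. A set $S_\tau$ is empty, and takes no space, until it is first used.

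\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Threshold-Streaming} without an oracle}\label{alg:free}
$B\gets\varnothing$.\;
\For{each arriving element $u$}{
  $B\gets$ the better of $B$ and $\{u\}$.\;
  \For{each $\tau\in\Gamma$ with $f(B)/k<\tau\le f(B)$}{
    \lIf{$|S_\tau|<k$ and $g(u\mid S_\tau)-\alpha\ell(u)\ge\tau$}{$S_\tau\gets S_\tau\cup\{u\}$.}
  }
  $B\gets$ a copy of the best of $B$ and the stored sets $S_\tau$.\;
  Discard every $S_\tau$ with $k\tau\le f(B)$.\;
}
\Return $B$.\;
\end{algorithm}

\begin{corollary}
The output of Algorithm~\ref{alg:free} satisfies the guarantee of Theorem~\ref{thm:stream}. Between arrivals, the stored sets have total size at most $k(2+1/\eps)$.
\end{corollary}

\begin{proof}
Let $v\ge0$ be the final value of $f(B)$, and take any $\tau\in\Gamma$ with $k\tau>v$. Since $f(B)$ never decreases, $S_\tau$ is never discarded. An element $u$ is withheld from it only if
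\[
\tau>f(B)\ge f(\{u\})\ge g(u\mid S_\tau)-\alpha\ell(u),
\]
in which case $u$ would have been rejected anyway. Thus $S_\tau$ is the set of Lemma~\ref{lem:target}, and $f(S_\tau)\le v<k\tau$. The lemma gives $W(T^*)<k\tau$. The infimum of $k\tau$ over all such $\tau$ is at most $(1+\eps)v$. Using $W\le g$, we conclude that
\[
v\ \ge\ \frac{W(T^*)}{1+\eps}\ \ge\ W(T^*)-\eps g(T^*).
\]

Between arrivals, every stored set has $f(B)/\tau<k$. It also has $|S_\tau|\le f(B)/\tau$, by \eqref{eq:accepted}, which holds at all times and for every threshold. The sizes of these sets therefore sum to at most $k\sum_{j\ge0}(1+\eps)^{-j}=k(1+1/\eps)$, and $B$ holds at most $k$ further elements.
\end{proof}

\end{document}
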